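\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}

\title{A Short Proof of the Tight Covering Number Bounds for Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.9\textwidth}
\noindent\textbf{Abstract.}
The metric entropy of fully-connected ReLU networks of width $W$, depth $L$,
and weight magnitude $B\geq 1$ is of order $W^2L\log((W+1)^LB^L/\varepsilon)$
in every $L^p$-norm. Ou and B\"olcskei proved this for $W,L\geq 60$, deriving
the lower bound from a theorem on the exact representation of piecewise linear
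functions. We give a short, self-contained proof that needs neither this
theorem nor packings. It uses one explicit family of networks that, on half of
the domain, depends linearly on order $W^2L$ parameters. The lower bound then
follows from the determinant of a triangular matrix. The same argument covers
all $W\geq 4$ and $L\geq 6$, and we show that the depth threshold $6$ cannot
be lowered.
\end{minipage}
\end{center}

\section{Introduction}
\label{sec:introduction}

Covering numbers measure how many essentially different functions a neural
network can realize under constraints on its width, depth, and weight
magnitude. For networks with the ReLU activation function, they underlie
converse results in approximation theory \cite{Elbraechter2021} and risk bounds
in nonparametric regression \cite{SchmidtHieber2020,Chen2022}. Upper bounds are
obtained by rounding the weights. A matching lower bound is less immediate,
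because many weight configurations realize the same function. Such a bound,
uniform in the width $W$, the depth $L$, and the weight magnitude $B$, is the
main result of Ou and B\"olcskei \cite[Theorem~2.1]{OB2024}. In a complementary
direction, Deng, Shen, and Xiong \cite{Deng2026} determined the exact exponent
of $1/\varepsilon$ in the $L^\infty$-covering number of a fixed architecture,
with prefactors that depend on the architecture.

The proof in \cite{OB2024} shows that the networks realize all bounded
piecewise linear functions on a grid of order $W^2L$ points, and then packs
this set of functions. Most of the work lies in the representation theorem
\cite[Proposition~C.1]{OSB2024}, which refines a construction of Daubechies,
DeVore, Foucart, Hanin, and Petrova \cite[Section~3]{Daubechies2022} so as to
control the weights. Nagler \cite[Proposition~4.1]{Nagler2026} recently gave a
simpler proof of a representation theorem of this kind, based on slope jumps.
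Inserting it into \cite{OB2024} is the shortest route to the lower bound that
we know of in the literature. This route still passes through an exact
representation. It must therefore produce slope jumps of both signs and
reproduce the target function everywhere, and it has to be followed by a
rescaling of the weights and a packing argument.

The contribution of the present paper is to show that no representation theorem
is needed. We prescribe only nonnegative slope jumps, on only half of the unit
interval, and leave the other half uncorrected. The resulting network is a
plain sum of ReLU nodes. All values it carries are nonnegative, so they can be
copied, added, and amplified directly, and the bound on its weights can be read
off. Its integrals over short intervals depend on the slope jumps through a
triangular matrix, and one volume comparison finishes the proof for all input
dimensions and all $L^p$-norms at once. Little is lost along the way. The
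condition $W,L\geq 60$ of \cite{OB2024} relaxes to $W\geq 4$ and $L\geq 6$,
and this condition on the depth is optimal.

The individual devices are known. Creating breakpoints through the zeros of
functions that are piecewise linear on a coarse grid goes back to Shen, Yang,
and Zhang \cite[Lemma~2.2]{Shen2019}, who also leave some intervals
uncontrolled, and to \cite{Daubechies2022}. Our functions $g_j$, which cross
zero at the $j$-th point of each block with a prescribed slope, are a
stripped-down form of those in \cite[Section~4.2]{Nagler2026}. Reserving nodes
to carry the input and a running sum follows \cite{Daubechies2022}, and the
amplification step is an easy case of the idea behind
\cite[Proposition~H.4]{OSB2024}. As in \cite{OB2024}, we use only the first
input coordinate and the $L^1$-norm. Volume comparison is classical, see e.g.\
\cite[Lemma~5.7]{Wainwright2019}. Our proof of the two bounds invokes none of
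these results.

We close this section with the definitions; notation is collected in
Appendix~\ref{sec:notation}. Section~\ref{sec:main} contains the theorem and
its complete proof. Section~\ref{sec:depth}, on which that proof does not
depend, shows that the lower bound fails for $L\leq 5$.

\subsection{Important Definitions}

The following definitions agree with those in \cite{OB2024}.

\begin{definition}[ReLU networks]
\label{def:network}
A network of depth $\ell\in\mathbb{N}$ and architecture $(N_0,\dots,N_\ell)$,
where $N_0=d$ and $N_\ell=1$, consists of matrices
$A_i\in\mathbb{R}^{N_i\times N_{i-1}}$ and bias vectors
$b_i\in\mathbb{R}^{N_i}$, $i=1,\dots,\ell$. Their entries are its weights, and
$\max_i N_i$ is its width. On input $z_0=x\in[0,1]^d$, its layers take the
values
\[
z_i=\rho(A_iz_{i-1}+b_i),\quad 1\leq i<\ell,
\qquad\quad z_\ell=A_\ell z_{\ell-1}+b_\ell,
\]
where $\rho(t)=\max\{t,0\}$ is applied to each coordinate. The coordinates of
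$z_i$ are the nodes of layer $i$, and $x\mapsto z_\ell$ is the realization of
the network. For $W\geq d$, we write $\mathcal{R}(d,W,L,B)$ for the set of
realizations of networks with width at most $W$, depth at most $L$, and all
weights in $[-B,B]$.
\end{definition}

\begin{definition}[Covering number]
Let $\mathcal{F}$ be a subset of a normed space $\mathcal{X}$. A set
$\mathcal{G}\subseteq\mathcal{F}$ is an $\varepsilon$-covering of $\mathcal{F}$
if the closed balls of radius $\varepsilon$ around its elements cover
$\mathcal{F}$. The least cardinality of such a set is denoted by
$N(\varepsilon,\mathcal{F},\mathcal{X})$.
\end{definition}

\section{Fully-connected ReLU Networks with Bounded Weights}
\label{sec:main}

The following statement contains \cite[Theorem~2.1]{OB2024}.

\begin{theorem}
\label{thm:main}
Let $p\in[1,\infty]$, $d,W,L\in\mathbb{N}$ with $W\geq d$, $B\geq 1$, and
$\varepsilon\in(0,1/2)$. Then,
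\begin{equation}
\label{eq:upper}
\log N(\varepsilon,\mathcal{R}(d,W,L,B),L^p([0,1]^d))
\leq 5\,W^2L\log\biggl(\frac{(W+1)^LB^L}{\varepsilon}\biggr).
\end{equation}
Whenever $W\geq 4$ and $L\geq 6$, we also have
\begin{equation}
\label{eq:lower}
\log N(\varepsilon,\mathcal{R}(d,W,L,B),L^p([0,1]^d))
\geq 10^{-5}\,W^2L\log\biggl(\frac{(W+1)^LB^L}{\varepsilon}\biggr).
\end{equation}
\end{theorem}

\begin{proof}
See Section~\ref{sub:upper} for \eqref{eq:upper} and Section~\ref{sub:lower}
for \eqref{eq:lower}.
\end{proof}

The corresponding constants in \cite{OB2024} are $30$ and about $10^{-8}$. We
have optimized neither the constants nor the threshold on $W$. The proof of
\eqref{eq:upper} is the standard rounding argument, as in
\cite[Lemma~5]{SchmidtHieber2020} and \cite[Section~2.1]{OB2024}, and is
included for completeness. In both proofs, $N$ denotes the covering number in
Theorem~\ref{thm:main}, and
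\[
Y:=\frac{(W+1)^LB^L}{\varepsilon}.
\]

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}
\label{sub:upper}

By adding nodes with zero weights, we can realize each
$f\in\mathcal{R}(d,W,L,B)$ with one of the $L$ architectures $(d,W,\dots,W,1)$
of depth $\ell\leq L$. Each of them has at most $LW(W+1)\leq 2W^2L$ weights.
Divide $[-B,B]$ into $q:=\lceil LY\rceil$ equal intervals and move every weight
to the midpoint of its interval, which changes it by at most $B/q$.

Let $z_i$ and $z_i'$ be the layers of the original and the rounded network,
and set $K:=(W+1)B$. By induction, $\|z_i\|_\infty\leq K^i$. Since $\rho$ is
$1$-Lipschitz, the errors $\Delta_i:=\|z_i-z_i'\|_\infty$ satisfy $\Delta_0=0$
and
\[
\Delta_i\leq WB\,\Delta_{i-1}+\frac{B}{q}\,(WK^{i-1}+1)
\leq K\Delta_{i-1}+\frac{K^i}{q}.
\]
Hence $\Delta_\ell\leq \ell K^\ell/q\leq\varepsilon$ for all $x\in[0,1]^d$, so
the rounded networks form an $\varepsilon$-covering in every
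$L^p([0,1]^d)$. From $2L\leq 2^L\leq Y$ we get $q\leq 2LY\leq Y^2$, and
therefore
\[
N\leq L\,q^{2W^2L}\leq Y^{1+4W^2L}\leq Y^{5W^2L}.
\]
This proves \eqref{eq:upper}. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}
\label{sub:lower}

Let $W\geq 4$ and $L\geq 6$, and set
\[
m:=\biggl\lfloor\frac{W}{4}\biggr\rfloor,\qquad
k:=\biggl\lfloor\frac{L}{6}\biggr\rfloor,\qquad
n:=mk,\qquad h:=\frac{1}{2m},\qquad G:=(WB)^{L-k-2}.
\]
We first describe the only network that will be used.

\begin{lemma}
\label{lem:network}
Let $g_0,\dots,g_{n-1}:[0,1]\to\mathbb{R}$ be continuous, with
$|g_j(0)|\leq 1$, and affine with slope in $[-1/2,1/2]$ on each interval
$[rh,(r+1)h]$, $0\leq r<2m$. Then,
$x\mapsto G\sum_{j=0}^{n-1}\rho(g_j(x_1))$ belongs to $\mathcal{R}(d,W,L,B)$.
\end{lemma}

\begin{proof}
On $[0,1]$, we have
\begin{equation}
\label{eq:ramps}
g_j(t)=g_j(0)+\sum_{r=0}^{2m-1}c_{jr}\,\rho(t-rh),\qquad |c_{jr}|\leq 1,
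\end{equation}
where $c_{j0}$ is the initial slope of $g_j$ and $c_{jr}$, $r\geq 1$, is its
change of slope at $rh$. Let layer $1$ consist of the $2m$ ramps
$\rho(x_1-rh)$. Let each of the layers $2,\dots,k+1$ consist of
\begin{itemize}
\item a copy of the $2m$ ramps,
\item the next $m$ of the $n=mk$ functions $\rho(g_j(x_1))$, computed from the
ramps of the preceding layer by \eqref{eq:ramps},
\item one node holding the running sum of those $\rho(g_j(x_1))$ that were
computed in earlier layers.
\end{itemize}
This takes $3m+1\leq W$ nodes per layer. Let layer $k+2$, which is a hidden
layer as $k+2<L$, consist of $W$ copies of the full sum
$\sum_j\rho(g_j(x_1))$. All values that are copied or added are nonnegative and
so pass through $\rho$ unchanged, and all weights so far lie in $[-1,1]$.

Give the remaining $L-k-2$ layers $W$ nodes each, except for the single output
node, and set all their matrix entries to $B$ and their biases to $0$. Each of
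these layers multiplies the sum by $WB$.
\end{proof}

We now choose the functions $g_j$. Set $D:=mn$ and $\theta:=h/n=1/(2D)$. For
$0\leq i<m$ and $0\leq j<n$, define the blocks and grid points
\[
J_i:=[2ih,(2i+1)h],\qquad t_{ij}:=2ih+j\theta\in J_i.
\]
Given $a=(a_{ij})\in[0,1/2]^{D}$, let
\[
g_j(t):=a_{ij}\,(t-t_{ij}),\qquad t\in J_i,
\]
and extend $g_j$ continuously to $[0,1]$ so that it is affine on the gaps
between the blocks and constant on $[1-h,1]$. The gap between $J_i$ and
$J_{i+1}$ has length $h$, and across it $g_j$ decreases by
$a_{ij}(h-j\theta)+a_{i+1,j}\,j\theta\in[0,h/2]$. Thus all slopes lie in
$[-1/2,1/2]$. As $|g_j(0)|\leq h\leq 1$, Lemma~\ref{lem:network} shows that
$f_a(x):=G\sum_j\rho(g_j(x_1))$ belongs to $\mathcal{R}(d,W,L,B)$. Because
$a_{ij}\geq 0$, this function is linear in $a$ on the blocks, namely
\begin{equation}
\label{eq:linear}
f_a(x)=G\sum_{j=0}^{n-1}a_{ij}\,\rho(x_1-t_{ij}),\qquad x_1\in J_i.
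\end{equation}

Next, we compare volumes. Define the linear map
$T:L^p([0,1]^d)\to\mathbb{R}^D$ by
\[
(Tf)_{ij}:=\int_{[t_{ij},\,t_{ij}+\theta)\times[0,1]^{d-1}}f(x)\,dx.
\]
The domains of integration are disjoint, so
$\|Tf\|_1\leq\|f\|_{L^1}\leq\|f\|_{L^p}$. Consequently, the set
$P:=\{Tf_a:a\in[0,1/2]^D\}$ is covered by $N$ balls of radius $\varepsilon$ in
$(\mathbb{R}^D,\|\cdot\|_1)$. Each of them has volume
$(2\varepsilon)^D/D!\leq(2e\varepsilon/D)^D$. On the other hand, as
$[t_{ij},t_{ij}+\theta)\subseteq J_i$, integrating \eqref{eq:linear} gives
\[
(Tf_a)_{ij}=G\theta^2\sum_{s=0}^{j}\Bigl(j-s+\frac12\Bigr)a_{is}.
\]
The map $a\mapsto Tf_a$ is thus given by a triangular matrix whose diagonal
entries all equal $G\theta^2/2$. Hence $P$ has volume
$(G\theta^2/4)^D=(G/(16D^2))^D$, and we conclude that
\begin{equation}
\label{eq:volume}
N\geq\biggl(\frac{G}{32\,eD\varepsilon}\biggr)^{D}.
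\end{equation}

It remains to insert the parameters. We have $16D\leq W^2k\leq W^{k+1}$ and
$2k+3\leq L/3+L/2$, so that $G/(16D)\geq(WB)^{L-2k-3}\geq(WB)^{L/6}$. With
$X:=(WB)^{L/6}/\varepsilon$, the bound \eqref{eq:volume} now yields
\[
\log N\;\geq\; D\log\frac{X}{2e}\;\geq\;\frac{D}{6}\log X
\;\geq\;\frac{D}{72}\log Y\;\geq\;10^{-5}\,W^2L\log Y,
\]
where the second inequality follows from $X>8$ and $2e<8^{5/6}$, the third from
$X^{12}\geq Y$, and the last from $D=m^2k\geq(W/8)^2(L/12)$. This proves
\eqref{eq:lower}. \qed

\section{Networks of Depth at Most Five}
\label{sec:depth}

We finally show that the condition $L\geq 6$ in Theorem~\ref{thm:main} is
necessary. For $M>0$, let $\mathcal{C}(M)$ be the set of convex functions
$[0,1]\to[-M,M]$ with Lipschitz constant at most $M$. We use the
one-dimensional case of a theorem of Bronshtein \cite{Bronshtein1976}, see also
\cite{Guntuboyina2013}.

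\begin{theorem}[\cite{Bronshtein1976}]
\label{thm:bronshtein}
There is an absolute constant $C_0$ such that, for all $0<\delta\leq M$,
\[
\log N(\delta,\mathcal{C}(M),L^\infty([0,1]))\leq C_0\sqrt{M/\delta}.
\]
\end{theorem}

We combine this with the familiar decomposition of a ReLU network into a
difference of convex functions, see e.g.\ \cite{Zhang2018}.

\begin{proposition}
\label{prop:depth}
There is an absolute constant $C$ such that, for all $p\in[1,\infty]$,
$W,L\in\mathbb{N}$, and $\varepsilon\in(0,1/2)$,
\begin{equation}
\label{eq:shallow}
\log N(\varepsilon,\mathcal{R}(1,W,L,1),L^p([0,1]))
\leq C\,(W+1)^{(L-1)/2}\,\varepsilon^{-1/2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $M_i:=2(W+1)^{i-1}$. We claim that every node of layer $i$ is a difference
of two functions in $\mathcal{C}(M_i)$. The nodes of layer $1$ themselves lie in
$\mathcal{C}(2)$. If the claim holds for layer $i$, then, before $\rho$ is
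applied, a node of layer $i+1$ has the form $b+\sum_r w_r(u_r-v_r)$, with at
most $W$ summands, $|b|,|w_r|\leq 1$, and $u_r,v_r\in\mathcal{C}(M_i)$. By
swapping $u_r$ and $v_r$ where necessary, we may assume $w_r\geq 0$. Then
$u:=b+\sum_r w_ru_r$, $v:=\sum_r w_rv_r$, and $\max\{u,v\}$ all lie in
$\mathcal{C}(M_{i+1})$. The node equals either $u-v$ or
$\rho(u-v)=\max\{u,v\}-v$, which proves the claim.

Take a smallest $(\varepsilon/4)$-covering of $\mathcal{C}(M_L)$ in
$L^\infty([0,1])$. The balls of radius $\varepsilon/2$ around the differences
of its elements cover $\mathcal{R}(1,W,L,1)$. Choosing one realization from
each ball that contains one gives an $\varepsilon$-covering in $L^\infty$, and
hence in $L^p$. By Theorem~\ref{thm:bronshtein}, the logarithm of its
cardinality is at most $2C_0\sqrt{4M_L/\varepsilon}$, which is
\eqref{eq:shallow}.
\end{proof}

For $L\leq 5$ and $\varepsilon=1/4$, the right-hand side of \eqref{eq:shallow}
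is $O(W^2)$ as $W\to\infty$, whereas that of \eqref{eq:lower} is of order
$W^2\log W$. At these depths, \eqref{eq:lower} therefore fails for $d=B=1$,
whatever positive constant replaces $10^{-5}$ and whatever threshold is imposed
on $W$.

\appendix

\section{Notation}
\label{sec:notation}

We write $\mathbb{N}=\{1,2,\dots\}$, $\log$ for the logarithm to base $2$, and
$e$ for Euler's number. For a vector $x$, the first coordinate is $x_1$, and
$\|x\|_1=\sum_i|x_i|$, $\|x\|_\infty=\max_i|x_i|$. Volumes and $L^p$-norms refer
to Lebesgue measure; in particular,
$\|f\|_{L^1}\leq\|f\|_{L^p}\leq\|f\|_{L^\infty}$ on $[0,1]^d$.

\end{document}
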